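# Reward Models or Squared Coverage: A Dichotomy for Offline Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how the cost of avoiding preference hacking depends on what is assumed about the preferences. The goal is a policy that holds its own against every opponent within likelihood ratio $C$ of the data policy. Order $C$ offline comparisons suffice for bounded Bradley–Terry–Luce rewards, and order $C^2$ suffice for arbitrary preferences. We prove that nothing lies in between. For every class of preference functions, and every accuracy apart from two thresholds, the minimax sample complexity is constant, linear or quadratic in $C$. The restricted pessimistic Nash policy always attains it. Under natural conditions on the class, the cost is subquadratic exactly when maximizing a scalar reward already finds unbeaten responses. For classes closed under pooling annotators, we find the minimax regret up to universal constants at every sample size. Preference cycles are neither necessary nor sufficient for the quadratic cost.

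## 1. Introduction

Reinforcement learning from human feedback (RLHF) fits a model to a fixed set of comparisons and optimizes a policy against it (Christiano et al., 2017). The model may be a scalar reward with the Bradley–Terry–Luce (BTL) link. It may also be a general pairwise preference function, in which case the target is a Nash policy (Munos et al., 2024). Either model is unreliable on responses that the data rarely contains, and optimization exploits its errors (Gao et al., 2023). Offline theory therefore asks only that we compete with *covered* policies, here those whose likelihood ratio to the data policy is at most $C$.

With bounded BTL rewards, a number of comparisons linear in $C$ is enough (Zhan et al., 2024; Huang et al., 2024). With general preferences, even a covered Nash policy cannot always be learned (Cui & Du, 2022; Huang et al., 2024). Gupta et al. (2025) recover a feasible goal by admitting only covered opponents, and they propose a *restricted pessimistic Nash* policy for it. The best general guarantees against such opponents need order $C^2$ comparisons (Huang et al., 2024). Hosseini et al. (2026) find a similar gap between rewards and arbitrary preferences at inference time. The square is expensive: it halves the log-likelihood ratio up to which a dataset protects us.

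Many models of interest lie between these two ends. Examples are mixtures of reward models (Chakraborty et al., 2024), low-dimensional preference embeddings (Zhang et al., 2025) and stochastically transitive preferences (Shah et al., 2017). One might hope that some of them express more than a reward while costing much less than $C^2$. One might also expect the cost to come from non-transitivity, to which Gupta et al. trace the failures of unrestricted pessimism.

We settle both questions in the minimax sense. Our contributions are as follows.

1. **There is no intermediate exponent.** For an arbitrary preference class, the sample complexity is governed by $C\min\{C,K\}$, where $K\in[0,\infty]$ depends on the class and the accuracy but not on $C$. The restricted pessimistic Nash policy attains this without knowing $K$ (Theorem 3.2).

2. **The linear case is the case where rewards suffice.** For closed, invariant, reward-compatible classes, a subquadratic cost is equivalent to the soundness of reward maximization. One inequality on three responses decides it (Theorem 4.1).

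3. **Populations of annotators have an explicit learning curve.** For every closed, invariant, convex class, two numbers determine the minimax regret up to universal constants. Reward maximization is optimal until the sample size is quadratic in $C$ (Theorem 5.1).

## 2. Background

**Preference classes.** We represent a preference function $p$ by its *margin* $A=2p-1$, so that $A(y,y')=-A(y',y)\in[-1,1]$. We say that $y$ *beats* $y'$, written $y\succ y'$, if $A(y,y')>0$. Margins extend bilinearly to distributions. A response or distribution is *unbeaten* if no response beats it.

A *preference class* $\mathcal H$ is any nonempty set of margins on a set $\mathcal U$ of possible responses. A matrix on a finite subset of $\mathcal U$ is said to be in $\mathcal H$ if it is the restriction of a member. Our main theorem assumes nothing more. Later results use the following properties.

- $\mathcal H$ is *invariant* if $\mathcal U$ is infinite and $A(f(\cdot),f(\cdot))\in\mathcal H$ for all $A\in\mathcal H$ and $f:\mathcal U\to\mathcal U$. Responses can then be renamed and duplicated, as in any model with freely assigned scores or embeddings.
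- $\mathcal H$ is *closed*, or *convex*, if its matrices on each finite set form a closed, or convex, set.

For example, $\mathrm{BTL}_B$ consists of the margins $\tanh((r(y)-r(y'))/2)$ with $r:\mathcal U\to[0,B]$.

**Learning from offline comparisons.** A *problem* consists of a distribution on finitely many prompts $x$, a finite response set $\mathcal Y\subseteq\mathcal U$, a data policy $\mu(\cdot\mid x)$, and a set $\mathcal P$ of at most $N$ models, where $N\ge2$. Each $A\in\mathcal P$ has $A(x,\cdot,\cdot)$ in $\mathcal H$ at every prompt.

The learner knows the problem but not the true model $A^\star\in\mathcal P$. It sees $n\ge1$ independent examples $(x,y,y',\ell)$, where $y,y'\sim\mu(\cdot\mid x)$ independently and the label $\ell\in\{\pm1\}$ has mean $A^\star(x,y,y')$.

Write $A(\pi,\sigma)$ for the margin of policy $\pi$ over policy $\sigma$, averaged over prompts. For $C\ge1$, let

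$$\Pi_C=\{\pi:\pi\le C\mu\},\qquad \mathrm{Reg}_A(\sigma)=\max_{\pi\in\Pi_C}A(\pi,\sigma).$$

Regret at most $\varepsilon$ means a win rate of at least $(1-\varepsilon)/2$ against every covered opponent. The learner's own policy $\hat\sigma$ is unrestricted. Define

$$\mathfrak M(n,C,N)=\sup_{\text{problems}}\ \inf_{\text{learners}}\ \max_{A^\star\in\mathcal P}\ \mathbb E\,\mathrm{Reg}_{A^\star}(\hat\sigma),$$

and let $n^\star(\varepsilon,C,N)$ be the least $n\ge1$ with $\mathfrak M(n,C,N)\le\varepsilon$.

**Self-play and pessimism.** Let $L$ be the total negative log-likelihood of the labels, and let $\hat A$ minimize it over $\mathcal P$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $(x,y,y')$. A standard argument (Lemma B.1) and Jensen's inequality give, for any function $\Delta$,

$$\mathbb E\|\hat A-A^\star\|^2\le\frac{20\log N}{n},\qquad |\Delta(\pi,\sigma)|\le\sqrt{CC'}\,\|\Delta\|\quad(\pi\in\Pi_C,\ \sigma\in\Pi_{C'}).\tag{1}$$

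*Restricted self-play* returns $\sigma\in\Pi_C$ with $\mathrm{Reg}_{\hat A}(\sigma)=0$, which exists by the minimax theorem. By (1), its expected regret is at most $C\sqrt{20\log N/n}$.

The *restricted pessimistic Nash* policy of Gupta et al. (2025), taken with opponents $\Pi_C$ and no KL terms, is

$$\hat\sigma\in\arg\min_\sigma\max_{A\in V}\mathrm{Reg}_A(\sigma),\qquad V=\{A\in\mathcal P:L(A)\le L(\hat A)+c\}.\tag{2}$$

## 3. The Coverage Cost of a Preference Class

**Two examples.** Suppose that $\mu$ gives mass $1/C$ to each of two rare responses $y,y'$, and the rest to a common response $z$. The data compares each rare response with $z$ after about $C$ examples. It compares them with each other only after about $C^2$.

First let the preference be a noiseless ranking with $z$ last. Comparisons with $z$ say nothing about which rare response is better, so the learner needs order $C^2$ examples. This preference is transitive.

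Now let each response be a copy of rock, paper or scissors. Comparisons with $z$ reveal every type relative to $z$, and hence every margin. Order $C$ examples suffice, although this preference is cyclic.

What matters is whether comparisons with one common response, which we call the *anchor*, reveal a safe choice.

**Definition 3.1 (Confusion).** A *confusion* of size $m$ consists of responses $y_0,\dots,y_m\in\mathcal U$, not necessarily distinct, and margins $A_1,\dots,A_m\in\mathcal H$. Its *loss* and *visibility* are

$$\min_{0\le j\le m}\frac1m\sum_{i=1}^mA_i(y_i,y_j)\qquad\text{and}\qquad\max_{i,i',j}h^2\big(A_i(y_j,y_0),A_{i'}(y_j,y_0)\big).$$

Here $h^2(a,a')\in[0,1]$ is the squared Hellinger distance between labels with means $a$ and $a'$. Set

$$K(\varepsilon)=\sup\{1/\text{visibility}:\text{confusions with loss at least }\varepsilon\},$$

with $1/0=\infty$ and $\sup\emptyset=0$.

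In a confusion, the opponent plays $y_i$ in world $i$. A learner who cannot tell the worlds apart suffers the loss whatever it plays. The visibility measures how well the anchor $y_0$ separates the worlds.

**Theorem 3.2 (Sample complexity of every class).** *Let $\mathcal H$ be any preference class, $\varepsilon>0$ and $\gamma\in(0,1)$. Put*

$$m=\lceil40\gamma^{-2}\log(e/\gamma)\rceil,\qquad Q=C\min\{C,K(\varepsilon)\}.$$

*(a) If $n\ge6m^2\gamma^{-1}Q\log(N/\gamma)$, then the policy (2) with $c=\log(N/\gamma)$ has expected regret at most $\varepsilon+4\gamma$ on every problem.*

*(b) If $C,N\ge m$ and $1\le n\le\gamma^2Q\log N/(32m^2\log m)$, then $\mathfrak M(n,C,N)\ge\varepsilon-2\gamma$.*

The two sample sizes agree up to a factor polynomial in $1/\gamma$, uniformly over $\mathcal H$, $C$ and $N$. Since $K$ is nonincreasing, it defines two thresholds:

$$\varepsilon_{\rm quad}=\sup\{\varepsilon>0:K(\varepsilon)=\infty\}\ \le\ \varepsilon_{\rm lin}=\sup\{\varepsilon>0:K(\varepsilon)>0\}.$$

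**Corollary 3.3 (No intermediate exponent).** *Fix any $\mathcal H$ and $\varepsilon>0$. For all sufficiently large $C$ and $N$, with constants depending only on $\mathcal H$ and $\varepsilon$,*

$$n^\star(\varepsilon,C,N)=\begin{cases}1,&\varepsilon>\varepsilon_{\rm lin},\\ \Theta(C\log N),&\varepsilon_{\rm quad}<\varepsilon<\varepsilon_{\rm lin},\\ \Theta(C^2\log N),&\varepsilon<\varepsilon_{\rm quad}.\end{cases}$$

Appendix B contains the proofs. The main step is part (a), which must handle large response sets whose probabilities span many scales. If the value of (2) is large, duality gives a random model and opponent that beat every policy. We draw $m$ copies of this pair, with one response from each opponent and one anchor from $\mu$. The sampled opponents serve as the learner's options too, so the sample is a confusion. Only one side of each anchor comparison departs from $\mu$, which costs one factor of $C$.

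The same corollary holds under the weaker coverage condition $\mathbb E_\pi[\pi/\mu]\le C$. Such a policy puts mass at most $\gamma$ where $\pi/\mu>C/\gamma$, and moving that mass to $\mu$ gives a member of $\Pi_{1+C/\gamma}$.

**Familiar classes.** Appendix C.2 verifies the following costs for all sufficiently small $\varepsilon$.

| Invariant class | Dependence on $C$ |
|---|---|
| BTL or Thurstone with bounded rewards | $C$ |
| Copies of rock, paper and scissors | $C$ |
| Rankings with constant label noise; strong stochastic transitivity | $C^2$ |
| Equal mixtures of two $\mathrm{BTL}_B$ annotators, for any $B>0$ | $C^2$ |
| Margin matrices of rank at most two | $C^2$ |

## 4. The Linear Case: Rewards and an Efficient Implementation

**Which reward?** The natural scalar summary of a preference is its margin against the data policy, $r(y)=A(y,\mu)$. This is the objective of IPO (Azar et al., 2024). It is also the Borda score, by which a BTL fit orders responses (Siththaranjan et al., 2024).

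Rock–paper–scissors is cheap for an unusual reason: it guarantees that the response that does best against the anchor loses to the one that does worst. We exclude this as follows.

Call $\mathcal H$ *reward-compatible* if, whenever $A(y,z)>\max\{A(y',z),0\}$ for some $A\in\mathcal H$, some member of $\mathcal H$ has the same two margins and has $y\succ y'$. The class need only *allow* the ordering that the anchor suggests. Any class with margins bounded away from $\pm1$ becomes reward-compatible once $\mathrm{BTL}_B$ is added for a large enough $B$.

**Theorem 4.1 (Rewards or squared coverage).** *For a closed, invariant, reward-compatible class $\mathcal H$, the following are equivalent.*

1. *For every $\varepsilon>0$, $n^\star(\varepsilon,C,N)=O(C\log N)$.*
2. *For every $\varepsilon>0$, $n^\star(\varepsilon,C,2)=o(C^2)$.*
3. *In every $A\in\mathcal H$, $\ y'\succ y\succ z$ implies $A(y',z)>A(y,z)$.*
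4. *Reward maximization is sound: for every finite matrix $A$ in $\mathcal H$ and every distribution $\mu$, either $\mu$ is unbeaten or every response maximizing $A(\cdot,\mu)$ is unbeaten.*

*If these conditions fail, then $n^\star=\Theta(C^2\log N)$ for all sufficiently small $\varepsilon$.*

Thus a single triple of responses on which reward maximization errs forces the same coverage exponent as arbitrary preferences.

When condition 3 holds, no game needs to be solved.

> **Algorithm 1: Best-of-$k$ against an anchor**
>
> **Input:** fitted model $\hat A$, coverage level $C$, tolerance $\gamma$, prompt $x$.
>
> 1. Set $k=\lceil C/\gamma\rceil$ and draw $z,y_1,\dots,y_k$ independently from $\mu(\cdot\mid x)$.
> 2. Let $\hat y$ maximize $\hat A(x,y_j,z)$ over the $k$ candidates.
> 3. Return $\hat y$ if $\hat A(x,\hat y,z)\ge2\gamma$. Otherwise return $z$.

Appendix C.1 proves the theorem and shows that Algorithm 1 attains the linear sample complexity. It uses $k$ evaluations of the model per response.

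## 5. Sharp Rates for Populations of Annotators

Pooling groups of annotators averages their margins, so heterogeneous populations give convex classes. Define the *amplitude* and the *curl* of a closed invariant class by

$$\alpha=\max A(y,y'),\qquad\kappa=\max\big(A(y,y')+A(y',z)+A(z,y)\big),$$

where both maxima are over members of the class and responses.

We also consider the original Nash objective. Let $\mathfrak M^{\rm all}$ be the minimax regret against *all* opponents, over problems in which every model has an unbeaten policy in $\Pi_C$.

**Theorem 5.1 (Minimax regret of every convex class).** *Let $\mathcal H$ be closed, invariant and convex. For all $C,N\ge2$ and $n\ge1$, up to universal constants,*

$$\mathfrak M\asymp\min\Big\{\alpha,\sqrt{\tfrac{C\log N}{n}}\Big\}+\min\Big\{\kappa,\ C\sqrt{\tfrac{\log N}{n}}\Big\},$$

$$\mathfrak M^{\rm all}\asymp\min\Big\{\alpha,\sqrt{\tfrac{C\log N}{n}}\Big\}+\kappa.$$

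*Maximizing the reward $\hat A(\cdot,\mu)$ over $\Pi_C$ attains the first rate when $n\le C^2\log N/\kappa^2$, and the second rate always. Restricted self-play attains the first rate for larger $n$.*

The proof is in Appendix D.

**A plateau in the learning curve.** Between $n\approx C\log N/\kappa^2$ and $n\approx C^2\log N/\kappa^2$, the minimax regret stays of order $\kappa$. Multiplying the data by $C$ gains only a constant factor there. General preference optimization improves on reward maximization only after the plateau ends, and only if the opponents are restricted.

Consider arbitrary populations of $\mathrm{BTL}_B$ annotators with $B\le1$. When $u+v+w=0$, we have $\tanh u+\tanh v+\tanh w=-\tanh u\tanh v\tanh w$. Hence $\alpha\asymp B$ and $\kappa\asymp B^3$, and the plateau ends at $n\asymp C^2B^{-6}\log N$.

**Does a diverse data policy help?** For convex classes it does not. Take any matrix $M$ in $\mathcal H$ and any distribution $\nu$ on its responses. Appendix D proves the lower bound involving $\kappa$ for $\mathfrak M$ with a data policy that follows $\nu$ with probability $1-2/C$, and with margins $M/2$ among those responses.

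For exactly low-rank classes, diversity does help.

**Proposition 5.2.** *Suppose that every model in $\mathcal P$ has rank at most $k$ at every prompt. Suppose also that each $A^\star(x,\cdot,\cdot)$, as an integral operator on $L^2(\mu(\cdot\mid x))$, has $k$-th singular value at least $\lambda>0$. Then restricted self-play has expected regret at most*

$$\frac2\lambda\left(\sqrt{\frac{20C\log N}{n}}+\frac{20C\log N}{n}\right).$$

The proof is in Appendix E. The quadratic cost of the rank-two class therefore comes from data policies that do not span its embedding space.

## 6. Conclusion

Whenever competing with covered opponents requires a growing amount of data, it requires order $C$ or order $C^2$ comparisons, away from two threshold accuracies. For closed, invariant, reward-compatible classes, the linear cost is available exactly when reward maximization is sound.

These statements are worst-case over problems, and particular problems can be easier. Theorem 3.2 does not give the optimal dependence on accuracy for nonconvex classes. We also do not claim that (2) can be computed efficiently for large models.

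## Impact Statement

This paper is theoretical. Its results may help in judging whether a dataset is large enough to support alignment to heterogeneous preferences.

## References

- Althöfer (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*
- Azar et al. (2024). A general theoretical paradigm to understand learning from human preferences. *AISTATS*.
- Chakraborty et al. (2024). MaxMin-RLHF: Alignment with diverse human preferences. *ICML*.
- Christiano et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Cui & Du (2022). When are offline two-player zero-sum Markov games solvable? *NeurIPS*.
- Donoho & Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Falahatgar et al. (2018). The limits of maxing, ranking, and preference learning. *ICML*.
- Gao, Schulman & Hilton (2023). Scaling laws for reward model overoptimization. *ICML*.
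- Gölz, Haghtalab & Yang (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*.
- Gupta, Fisch, Dann & Agarwal (2025). Mitigating preference hacking in policy optimization with pessimism. arXiv:2503.06810.
- Hosseini, Mandal & Zhang (2026). Inference-time Nash alignment. arXiv:2609.08082.
- Huang et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Huang et al. (2025). Is best-of-N the best of them? arXiv:2503.21878.
- Jiang, Lim, Yao & Ye (2011). Statistical ranking and combinatorial Hodge theory. *Math. Program.*
- Lipton & Young (1994). Simple strategies for large zero-sum games with applications to complexity theory. *STOC*.
- Munos et al. (2024). Nash learning from human feedback. *ICML*.
- Shah, Balakrishnan, Guntuboyina & Wainwright (2017). Stochastically transitive models for pairwise comparisons. *IEEE Trans. Inf. Theory*.
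- Siththaranjan, Laidlaw & Hadfield-Menell (2024). Distributional preference learning. *ICLR*.
- Sriraman & Block (2026). Revisiting the (sub)optimality of best-of-N for inference-time alignment. arXiv:2603.05739.
- Tversky & Russo (1969). Substitutability and similarity in binary choices. *J. Math. Psychol.*
- Valiant (1975). Parallelism in comparison problems. *SIAM J. Comput.*
- Ye et al. (2024). Online iterative reinforcement learning from human feedback with general preference model. *NeurIPS*.
- Zhan et al. (2024). Provable offline preference-based reinforcement learning. *ICLR*.
- Zhang et al. (2025). Beyond Bradley–Terry models: A general preference model for language model alignment. *ICML*.
- Zhang, Chen & Jiang (2026). Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738.

## A. Extended Literature Review

Offline equilibrium learning usually assumes unilateral coverage (Cui & Du, 2022; Ye et al., 2024), as do the fast rates of Zhang, Chen & Jiang (2026). The restricted objective and the estimator (2) are due to Gupta et al. (2025). Their coverage parameter measures pairs of responses and corresponds to our $C^2$. Huang et al. (2024) and Hosseini et al. (2026) contrast rewards with unstructured preferences. To our knowledge, the classes in between had not been classified.

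Finding a maximum in one round takes quadratically many comparisons (Valiant, 1975), which is the mechanism of our ranking example. With adaptive comparisons, Falahatgar et al. (2018) separate linear from quadratic costs for particular transitivity assumptions. Condition 3 of Theorem 4.1 is a one-sided form of the strict stochastic transitivity of Tversky & Russo (1969). The curl comes from Jiang et al. (2011). Gölz et al. (2025) compare RLHF and Nash learning for BTL populations in terms of welfare.

Our proofs use the sparsification of mixed strategies by sampling (Althöfer, 1994; Lipton & Young, 1994) and the classical lower-bound methods of Le Cam and Assouad. The function $K$ is in the spirit of the Hellinger modulus of Donoho & Liu (1991). The analysis of Algorithm 1 uses arguments familiar from best-of-$N$ sampling (Huang et al., 2025; Sriraman & Block, 2026). Proposition 5.2 uses the Schur-complement identity behind the Nyström extension.

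## B. Proof of Theorem 3.2 and Corollary 3.3

We normalize the squared Hellinger distance as $1-\sum\sqrt{pq}$. It is subadditive over products, and total variation is at most $\sqrt2$ times the Hellinger distance. For labels,

$$(a-a')^2\le8h^2(a,a'),\qquad h^2(a,a')\le\tfrac14(a-a')^2\ \text{ if }|a|,|a'|\le\tfrac12.\tag{3}$$

### B.1 Three lemmas

Let $D(A)=\mathbb E\,h^2(A(x,y,y'),A^\star(x,y,y'))$ under the data distribution.

**Lemma B.1 (Likelihood bounds).** *The first bound in (1) holds. Moreover, if $c=\log(N/\gamma)$, then with probability at least $1-2\gamma$ we have $A^\star\in V$ and $D(A)\le3c/(2n)$ for all $A\in V$.*

*Proof.* Each $A\in\mathcal P$ satisfies

$$\mathbb E\,e^{L(A^\star)-L(A)}\le1,\qquad\mathbb E\,e^{(L(A^\star)-L(A))/2}=(1-D(A))^n\le e^{-nD(A)}.$$

Apply Markov's inequality and a union bound. The first relation gives $\Pr(A^\star\notin V)\le Ne^{-c}=\gamma$. The second bounds the probability that $V$ contains a model with $D(A)>t$ by $Ne^{c/2-nt}$, which equals $\gamma$ at $t=3c/(2n)$.

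With $c=0$, the same argument gives $\Pr(D(\hat A)>t)\le Ne^{-nt}$. Integrating yields $\mathbb E D(\hat A)\le(1+\log N)/n$. Now use (3) and $8(1+\log N)\le20\log N$. ∎

**Lemma B.2 (Sampling a confusion).** *Let $\mathcal Y\subseteq\mathcal U$ be finite. Let $(A,y)\in\mathcal H\times\mathcal Y$ be a finitely supported random pair with $\mathbb E A(y,z)\ge v$ for every $z\in\mathcal Y$. With $m$ as in Theorem 3.2, draw independent copies $(A_i,y_i)_{i=1}^m$. Let $y_0\in\mathcal Y$ be independent of them. With probability greater than $1/2$, the resulting confusion has loss at least $v-\gamma$.*

*Proof.* Fix $j\in\{0,\dots,m\}$ and condition on $y_j$. The terms $A_i(y_i,y_j)$ with $i\ne j$ are independent, lie in $[-1,1]$ and have mean at least $v$. The term with $i=j$, if present, is zero. The average of the $m$ terms therefore has mean at least $v-1/m\ge v-\gamma/2$.

By Hoeffding's inequality, this average falls below $v-\gamma$ with probability at most $e^{-m\gamma^2/8}\le(\gamma/e)^5$. Since $m+1\le42\gamma^{-3}$, the union over $j$ has probability at most $42e^{-5}<1/2$. ∎

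**Lemma B.3 (From one prompt to many).** *Let $2\le m\le N$. Let $A_1,\dots,A_m$ be matrices in $\mathcal H$ on $\mathcal Y$, and let $\mu$ be a distribution giving mass at least $1/C$ to each of $y_1,\dots,y_m$. Suppose that functions $g_i:\mathcal Y\to[-G,G]$ satisfy*

$$g_i\le A_i(y_i,\cdot),\qquad\frac1m\sum_ig_i\ge v,$$

*and that $\mathbb E_{\mu\times\mu}h^2(A_i,A_{i'})\le d$ for all $i,i'$. Then*

$$\mathfrak M(n,C,N)\ge v-4G\sqrt{nd\log m/\log N}.$$

*Proof.* Take $J=\lfloor\log N/\log m\rfloor\ge\log N/(2\log m)$ equally likely prompts, each with data policy $\mu$. For $\theta\in[m]^J$, model $\theta$ uses $A_{\theta_x}$ at prompt $x$. There are at most $N$ models.

The opponent $x\mapsto y_{\theta_x}$ is covered. So the regret is at least $J^{-1}\sum_xg_{\theta_x}(\hat\sigma_x)$, where $g(\hat\sigma_x)$ is the mean of $g$ under $\hat\sigma(\cdot\mid x)$.

Fix $x$ and the other coordinates of $\theta$, and write $\mathbb E_i$ for expectation when $\theta_x=i$. Any two of these data laws are within total variation $\sqrt{2nd/J}$. Therefore

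$$\frac1m\sum_i\mathbb E_i\,g_i(\hat\sigma_x)\ge\mathbb E_1\frac1m\sum_ig_i(\hat\sigma_x)-2G\sqrt{2nd/J}\ge v-2G\sqrt{2nd/J}.$$

Average over the other coordinates and over $x$. ∎

### B.2 The upper bound

Write $K=K(\varepsilon)$ and $\eta=3c/(2n)$, and work on the event of Lemma B.1. There the regret of (2) is at most its value

$$v=\min_\sigma\max_{A\in V}\max_{\pi\in\Pi_C}A(\pi,\sigma).$$

It suffices to show $v\le\varepsilon+2\gamma$, because the failure event adds at most $2\gamma$ to the expected regret.

**Case $K>C$.** Choose $\sigma\in\Pi_C$ with $\mathrm{Reg}_{A^\star}(\sigma)=0$. By (1), (3) and the assumption on $n$,

$$v\le C\sqrt{8\eta}\le\sqrt{2\gamma}/m\le\gamma.$$

**Case $K\le C$.** By the minimax theorem, there is a finitely supported distribution $\xi$ on $V\times\Pi_C$ with $v=\min_\sigma\mathbb E_{(A,\pi)\sim\xi}A(\pi,\sigma)$. Since $\sigma$ is unrestricted, the minimum separates over prompts:

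$$v=\mathbb E_xv_x,\qquad v_x=\min_{z\in\mathcal Y}\ \mathbb E_{(A,\pi)\sim\xi}\ \mathbb E_{y\sim\pi(\cdot\mid x)}A(x,y,z).$$

Define

$$\eta_x=\mathbb E_{(A,\pi)\sim\xi}\ \mathbb E_{y,y'\sim\mu(\cdot\mid x)}h^2\big(A(x,y,y'),A^\star(x,y,y')\big),$$

so that $\mathbb E_x\eta_x\le\eta$.

Fix a prompt with $v_x\ge\varepsilon+\gamma$, and omit it from the arguments of models and policies. For $i=1,\dots,m$, independently draw $(A_i,\pi_i)\sim\xi$ and then $y_i\sim\pi_i$. Draw $y_0\sim\mu$ independently, and set

$$W=\sum_{i,j=1}^mh^2\big(A_i(y_j,y_0),A^\star(y_j,y_0)\big).$$

Given all the pairs $(A_i,\pi_i)$, the law of $(y_j,y_0)$ is at most $C\mu\times\mu$. Hence every term of $W$, including those with $i=j$, has mean at most $C\eta_x$. By Markov's inequality, $W\le2m^2C\eta_x$ with probability at least $1/2$.

By Lemma B.2, some outcome satisfies this bound and also has loss at least $\varepsilon$. By the triangle inequality for $h$, its visibility is at most $2W\le4m^2C\eta_x$. The definition of $K$ now forces $4m^2CK\eta_x\ge1$.

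Markov's inequality over prompts gives

$$\Pr_x(v_x\ge\varepsilon+\gamma)\le4m^2CK\eta\le\gamma.$$

Since $v_x\le1$, we conclude that $v\le\varepsilon+2\gamma$. ∎

### B.3 The lower bound

The hypothesis on $n$ forces $Q>0$. Choose a confusion with loss at least $\varepsilon$ and visibility at most $2/\min\{C,K\}=2C/Q$. Apply Lemma B.2 to a uniformly chosen pair $(A_i,y_i)$ from it, keeping its anchor. This gives a confusion of size $m$, with loss at least $\varepsilon-\gamma$ and no larger visibility.

Take its responses as $\mathcal Y$, and put

$$\mu=\Big(1-\frac mC\Big)\delta_{y_0}+\frac1C\sum_{j=1}^m\delta_{y_j}.$$

Expanding $\mu\times\mu$ shows that Lemma B.3 applies with $g_i=A_i(y_i,\cdot)$, $G=1$ and

$$d=\frac{2m}{C}\cdot\frac{2C}{Q}+\frac{m^2}{C^2}\le\frac{2m^2}{Q}.$$

The assumed bound on $n$ gives $\mathfrak M\ge\varepsilon-2\gamma$. ∎

### B.4 The corollary

Choose $\gamma$ so that $[\varepsilon-4\gamma,\varepsilon+3\gamma]$ contains neither zero nor a threshold. Throughout this interval $K$ is zero, or finite and positive, or infinite, according to the case. Apply part (a) at $\varepsilon-4\gamma$. In the last two cases, also apply part (b) at $\varepsilon+3\gamma$. ∎

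## C. Proof of Theorem 4.1 and the Examples

### C.1 The equivalence

**3 implies 4.** Suppose that $\mu$ is beaten, and that a maximizer $y$ of $A(\cdot,\mu)$ is beaten too. Condition 3 makes $\succ$ transitive, so some unbeaten $y'$ beats $y$.

If $y\succ z$, then $A(y',z)>A(y,z)$. Otherwise $A(y',z)\ge0\ge A(y,z)$. The first case has positive mass under $\mu$, because $A(y,\mu)>0$. Thus $A(y',\mu)>A(y,\mu)$, a contradiction.

**4 implies 3.** Restrict $A$ to a triple violating condition 3 and take $\mu=\delta_z$. Then $y$ maximizes $A(\cdot,\mu)$, and both $\mu$ and $y$ are beaten.

**3 implies 1.** Fix $\gamma\in(0,1)$. The $3\times3$ matrices in $\mathcal H$ with $A(y',y)\ge\gamma$ and $A(y,z)\ge\gamma$ form a compact set. So there is $\tau\in(0,\gamma]$ such that, throughout $\mathcal H$,

$$A(y',y)\ge\gamma,\ \ A(y,z)\ge\gamma\quad\Longrightarrow\quad A(y',z)>A(y,z)+2\tau.\tag{4}$$

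Condition on the data and fix $\pi\in\Pi_C$. Draw a prompt, run Algorithm 1, and independently draw $y'\sim\pi$. There are two bad events.

- The response $y'$ has a strictly larger score $\hat A(\cdot,z)$ than every candidate. If $y'$ were drawn from $\mu$, exchangeability would bound this probability by $1/(k+1)$. So it is at most $C/(k+1)\le\gamma$.
- The error $|\hat A-A^\star|$ exceeds $\tau$ at $(y',z)$ or at some $(y_j,z)$. This has probability at most $(k+C)\|\hat A-A^\star\|^2/\tau^2$.

Suppose that neither occurs. If the algorithm returns $z$, then $A^\star(y',z)\le2\gamma+\tau\le3\gamma$. If it returns $\hat y$, then $A^\star(\hat y,z)\ge\gamma$ and $A^\star(y',z)\le A^\star(\hat y,z)+2\tau$. In that case (4) gives $A^\star(y',\hat y)<\gamma$.

These bounds are uniform in $\pi$. Using $k+C\le3C/\gamma$ and (1), we obtain

$$\mathbb E\,\mathrm{Reg}_{A^\star}(\hat\sigma)\le4\gamma+\frac{60C\log N}{\gamma\tau^2n}.$$

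For $\varepsilon\le1$, take $\gamma=\varepsilon/5$.

**1 implies 2.** This is immediate.

**2 implies 3.** Suppose that $y'\succ y\succ z$ and $A(y',z)\le A(y,z)$. There is a matrix $A'$ in $\mathcal H$ on this triple with the same margins against $z$ and with $A'(y,y')>0$. If the two margins are equal, swap $y$ and $y'$. Otherwise use reward-compatibility.

Take one prompt, $\mathcal P=\{A,A'\}$, $C\ge3$ and $\mu(y)=\mu(y')=1/C$. Every policy is covered, so both regrets are nonnegative and do not depend on $C$. Under $A'$, only the pure response $y$ has zero regret. Under $A$, that response has positive regret. By compactness, $\mathrm{Reg}_A+\mathrm{Reg}_{A'}\ge v$ for some $v>0$.

The two datasets can be coupled to agree unless the pair $\{y,y'\}$ is drawn. The expected regrets therefore sum to at least $v(1-2n/C^2)$. Hence $\mathfrak M(n,C,2)\ge v/4$ for $n\le C^2/4$, and condition 2 fails.

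Finally, $n^\star$ is nondecreasing in $N$. This lower bound and Corollary 3.3 therefore force $\varepsilon_{\rm quad}>0$, which proves the last assertion. ∎

### C.2 The table

An invariant class with a positive margin $a$ has $\varepsilon_{\rm lin}\ge a/2$. To see this, take the two responses as $y_1,y_2$, the matrix and its swap as $A_1,A_2$, and $y_0=y_1$.

Bounded rewards with a continuous, odd, strictly increasing link form a closed invariant class satisfying condition 3. Their cost is linear by Appendix C.1.

In rock–paper–scissors, a confusion of visibility zero has identical matrices $A_i$. Averaging over $j=1,\dots,m$ shows that its loss is at most zero. Nonzero visibilities are bounded below, so $K(\varepsilon)<\infty$ for every $\varepsilon>0$.

For the remaining rows, it suffices to find a triple with $A(y,z)=A(y',z)=a>0$ and $A(y,y')=b>0$. This matrix and its swap form a confusion of visibility zero and loss $\min\{a,b/2\}$.

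A ranking with constant label noise gives such a triple with $a=b$. It is strongly stochastically transitive, and like every nonzero skew-symmetric $3\times3$ matrix, it has rank two.

For two BTL annotators, let $f(u)=\tanh(u/2)$ and choose $u$ with $2f(u)=f(B)$. Strict concavity gives $0<u<B/2$. Give $(y,y',z)$ the rewards $(B,u,0)$ for one annotator and $(0,u,0)$ for the other. Then $a=f(u)$ and $b=(f(B-u)-f(u))/2>0$.

## D. Proof of Theorem 5.1

Write $s=\sqrt{\log N/n}$, and note that $\kappa\le3\alpha$.

**Upper bounds.** Every policy has regret at most $\alpha$. Restricted self-play has expected regret at most $\sqrt{20}\,Cs$ against $\Pi_C$.

Let $r(\pi)=A^\star(\pi,\mu)$. Averaging the definition of $\kappa$ over $z\sim\mu$ gives, for all policies,

$$|A^\star(\pi,\sigma)-r(\pi)+r(\sigma)|\le\kappa.\tag{5}$$

Let $\hat\sigma$ maximize $\hat A(\cdot,\mu)$ over $\Pi_C$. By (1) with $C'=1$, every $\pi\in\Pi_C$ satisfies $r(\pi)-r(\hat\sigma)\le2\sqrt C\|\hat A-A^\star\|$. Its expected regret is thus at most $\kappa+2\sqrt{20C}\,s$.

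If $\pi^\star\in\Pi_C$ is unbeaten, then (5) gives $r(\pi)\le r(\pi^\star)+\kappa$ for every policy $\pi$. The expected regret against all opponents is then at most $2\kappa+2\sqrt{20C}\,s$. These bounds give both upper rates, with the stated algorithms.

**Matrices contained in the class.** Duplicating a pair with margin $\alpha$ gives the matrices $\alpha(\mathbf 1_S(y)-\mathbf 1_S(y'))$ for all sets $S$. Averaging over level sets shows that $\mathcal H$ contains every matrix $q(y)-q(y')$ with $q$ valued in $[0,\alpha]$. In particular it contains zero.

On three responses, let $R_a$ have $R_a(y,y')=R_a(y',z)=R_a(z,y)=a$. Averaging the cyclic relabelings of a triple with curl $\kappa$ gives $R_{\kappa/3}$. So $R_a$ is in $\mathcal H$ for $0\le a\le\kappa/3$.

For $0\le t\le\kappa/8$, average $R_{2t/3}$ with a score-difference matrix on $(y,y',z)$.

- The scores $(8t/3,\,4t/3,\,0)$ give a matrix $T$ with $T(y,y')=T(y,z)=T(y',z)=t$.
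- The scores $(4t/3,\,0,\,2t/3)$ give a matrix $E$ with $E(y,y')=t$ and $E(y,z)=E(y',z)=0$.

All these scores lie in $[0,\alpha]$, so both matrices are in $\mathcal H$.

**The amplitude term.** Let $t=\min\{\alpha,\sqrt C s\}/20$. Take two responses $y,z$ with $\mu(y)=1/C$, and two matrices with $A(y,z)=\pm t$. Apply Lemma B.3 with each matrix's winner as its opponent. We have $v=t/2$ and $G=t$, and (3) allows $d=2t^2/C$. Hence

$$\mathfrak M\ge\frac t2-\frac{4\sqrt{2\log2}\;t^2}{\sqrt C s}\ge\frac t4.$$

Every model in this construction has a covered unbeaten policy, so the bound also holds for $\mathfrak M^{\rm all}$.

**The curl term for covered opponents.** Let $t=\min\{\kappa,Cs\}/10$. Fix any matrix $M$ in $\mathcal H$ on a finite set $Z$, any distribution $\nu$ on $Z$, and an unbeaten distribution $\zeta$ for $M$.

Add two responses $y,y'$ as copies of one response $z^\star\in Z$, and average the resulting matrix over $z^\star\sim\zeta$. This gives $\tilde M$ in $\mathcal H$ with

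$$\tilde M(y,y')=0,\qquad\tilde M(y,z)=\tilde M(y',z)\ge0\quad(z\in Z).$$

Extend $T$ to $T_+$ by making every member of $Z$ a copy of its response $z$. Let $T_-$ swap $y$ and $y'$. Set

$$A_\pm=\tfrac12(\tilde M+T_\pm),\qquad\mu=(1-2/C)\nu+(\delta_y+\delta_{y'})/C.$$

Both matrices equal $M/2$ on $Z$. They differ only on the pair $\{y,y'\}$, where their margins are $\pm t/2$.

Apply Lemma B.3 with opponents $y$ and $y'$, and with $g_+=\frac t2\mathbf 1[\,\cdot\ne y]$ and $g_-=\frac t2\mathbf 1[\,\cdot\ne y']$. Here $v=t/4$, $G=t/2$ and $d=t^2/(2C^2)$. Hence

$$\mathfrak M\ge\frac t4-\frac{\sqrt{2\log2}\;t^2}{Cs}\ge\frac t8.$$

**The curl term for all opponents.** Let $t=\kappa/8$. Take one prompt and four responses $u_1,u_2,o_1,o_2$, with $\mu$ uniform on $u_1,u_2$. Build model $A_i$ from $E$ by making $u_i$ a copy of $z$, $o_i$ a copy of $y$, and the other two responses copies of $y'$.

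In model $A_i$, the response $u_i$ is covered and unbeaten. Both models give the same data law. Yet $A_1(o_1,w)+A_2(o_2,w)=t$ for each of the four responses $w$. Therefore $\mathfrak M^{\rm all}\ge t/2=\kappa/16$.

A maximum of two nonnegative terms is at least half their sum, which completes both lower rates. ∎

## E. Proof of Proposition 5.2

Fix a prompt and view margins as operators on $L^2(\mu)$. Let $\Delta=\hat A-A^\star$, with Hilbert–Schmidt norm $e_x$. Let $P$ be the orthogonal projection onto the range of $A^\star$, and put $P^\perp=I-P$. Skew-symmetry gives $A^\star=PA^\star P$.

A covered policy has a density $w$ with $\|w\|\le\sqrt C$. Since $|A^\star w|\le1$ pointwise, we also have $\|Pw\|\le1/\lambda$.

We claim that $\|P^\perp\Delta P^\perp\|_{\rm op}\le2e_x^2/\lambda$. This is immediate if $e_x>\lambda/2$. Otherwise $P\hat AP$ is invertible on the $k$-dimensional range of $P$, with inverse norm at most $2/\lambda$. Since $\hat A$ has rank at most $k$, its Schur complement vanishes:

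$$P^\perp\Delta P^\perp=(P^\perp\Delta P)(P\hat AP)^{-1}(P\Delta P^\perp).$$

This proves the claim. For covered densities $w,w'$, it follows that

$$|\langle w,\Delta w'\rangle|\le|\langle Pw,\Delta w'\rangle|+|\langle P^\perp w,\Delta Pw'\rangle|+|\langle P^\perp w,\Delta P^\perp w'\rangle|\le\frac2\lambda\big(\sqrt C\,e_x+Ce_x^2\big).$$

Restricted self-play has zero regret under $\hat A$, so its true regret is at most the average of this bound over prompts. Since $\mathbb E_xe_x^2=\|\hat A-A^\star\|^2$, Jensen's inequality and (1) finish the proof. ∎
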